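# Optimal sparse discriminant analysis in polynomial time for walk-summable Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for efficient sparse linear discriminant analysis (LDA) usually require eigenvalue or irrepresentability conditions, which fail when features are strongly dependent. We remove these conditions for Gaussian features with a walk-summable precision matrix. This class contains all attractive, tree-structured and strictly diagonally dominant models. The graph may be unknown and dense, and the condition number is unrestricted. Suppose that the two classes are equally likely, the discriminant vector has at most $s$ nonzero entries, the squared Mahalanobis distance is $\Delta\ge1$, and $n\ge Cs\ln p$. We show that a stepwise method which may add two features at a time attains, with high probability, the Bayes error up to a factor $\exp(C\Delta s\ln p/n)$. It runs in time polynomial in $n$, $p$ and $\ln(2+\Delta)$. For $2\le s\le\sqrt p$, no classifier can guarantee a factor below $1+c\Delta s\ln p/n$, and the method recovers the active set under a signal condition of optimal order. The estimation and selection guarantees also hold for Gaussian linear regression. With larger steps, they allow a fixed number of arbitrary latent factors. As a consequence, a walk-summable graph whose nonzero partial correlations have magnitude at least $\eta$ can be learned in polynomial time from $O(\eta^{-2}\ln p)$ observations.

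*Keywords:* Factor width; Gaussian graphical models; Minimax rate; Stepwise selection

*AMS subject classifications:* 62H30, 62J05

## 1. Introduction

Linear discriminant analysis separates two Gaussian populations along the vector $\beta^*=\Omega\delta$, where $\Omega$ is the common precision matrix and $\delta$ is the mean difference. When the dimension $p$ exceeds the sample size $n$, some sparsity is needed. Plug-in methods regularize the covariance structure and the means separately [8, 22]. Direct methods assume only that $\beta^*$ has $s$ nonzero entries [2, 18]. In the latter setting, Cai and Zhang [3] established the minimax excess error $s\ln p/n$ for bounded separation and bounded eigenvalues. Kolar and Liu [15] studied optimal feature selection under an irrepresentability condition.

Liu, Yu and Liu [17] asked how the graphical structure of the features can improve the classifier. Their graph-based sparse LDA (GSLDA) decomposes $\beta^*$ into pieces supported on neighborhoods and penalizes each piece. Its theory still requires a restricted eigenvalue or irrepresentability condition, as well as the absence of edges between active and inactive features. It therefore says little about strong dependence, where structure should matter most.

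The obstacle is computational. Exhaustive subset search needs no eigenvalue condition, but there is evidence from regression that polynomial-time methods cannot match it on all designs [10, 25]. Kelner, Koehler, Meka and Rohatgi have identified several tractable classes of designs. A preconditioned Lasso succeeds when a dependency graph of small treewidth is given, while every graph of large treewidth carries designs on which preconditioning fails [12]. Known covariances with few outlying eigenvalues are treated in [13]. Latent factor models are treated in [14], with a sample size quadratic in $s$.

The closest work is that of Kelner, Koehler, Meka and Moitra [11], who learn attractive and walk-summable graphical models without condition number bounds. In their regressions the response is itself a node of the walk-summable model. This restriction excludes general sparse combinations of the features.

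In this paper, we show that walk-summability of the features alone suffices, for every sparse coefficient vector and on every graph. A stepwise method that adds up to two features at a time attains the minimax rate for classification and the optimal signal threshold for selection, up to constants, in the parameter ranges of Section 4. It is given neither the graph, the covariance, the sparsity nor the signal strength. To our knowledge, no polynomial-time method was known to achieve these rates over this class. The same analysis covers linear regression and gives the optimal order of sample size for the graph learning problem of [11].

The main step is to replace the node-wise decomposition of [17] by a decomposition into pairs. A trace identity, which for electrical networks is Foster's theorem [9], then shows that some pair carries a fraction $1/s$ of the signal not yet explained. The general scheme of balancing forward gains against backward losses follows Zhang [24]; see also [6]. The stability of walk-summability under marginalization is known and is also used in [11].

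Section 2 presents the decomposition and two exchange inequalities. Section 3 describes the algorithm, and Section 4 gives its theoretical properties. Section 5 contains a discussion. Two comments on the method and all proofs are in the Appendix.

## 2. Methodology

In this section, we describe the models and the class of covariance matrices. We then state the deterministic result behind the method.

### 2.1. Motivation and formulation

We observe $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^p$ and $p\ge2$, from one of two models.

* **LDA.** The label $Y$ is uniform on $\{1,2\}$ and $X\mid(Y=k)\sim\mathcal N(\mu^{(k)},\Sigma)$. Put $\delta=\mu^{(1)}-\mu^{(2)}$, $\beta^*=\Omega\delta$, $\Delta=\delta^\top\Omega\delta$ and $\sigma^2=1+\Delta$.
* **Regression.** Here $X\sim\mathcal N(\mu,\Sigma)$ and $Y\mid X\sim\mathcal N(\beta_0+X^\top\beta^*,\sigma^2)$ with $\sigma>0$. Put $\Delta=\beta^{*\top}\Sigma\beta^*/\sigma^2$.

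In both models $\Sigma$ is positive definite, $\Omega=(\omega_{j\ell})=\Sigma^{-1}$, and $A=\operatorname{supp}(\beta^*)$. We write $\|h\|_H^2=h^\top Hh$.

The matrix $\Omega$ is *walk-summable* if $D\Omega D$ is strictly diagonally dominant for some positive diagonal matrix $D$. This holds when all partial correlations are nonnegative, and also when the graph is a forest [19]. A matrix has *factor width* at most $w$ if it is a finite sum $\sum_eu_eu_e^\top$ in which each $u_e$ has at most $w$ nonzero entries [1].

Suppose that $\Omega$ is walk-summable. By Proposition 1 below, $\Sigma_{AA}^{-1}=\sum_eu_eu_e^\top$ has factor width at most two. In the LDA model this gives

$$
\beta^*_A=\sum_e(u_e^\top\delta_A)u_e,\qquad \sum_e(u_e^\top\delta_A)^2=\Delta,\qquad \sum_eu_e^\top\Sigma_{AA}u_e=|A|. \tag{1}
$$

Thus the contrasts $u_e^\top X_A$ have total squared mean difference $\Delta$ and total within-class variance $|A|$. One of them has squared standardized separation at least $\Delta/|A|$, and it involves at most two features. Single features have no such property; see Appendix A.1.

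A sample covariance matrix has this structure only approximately, so we use a stable version of it.

**Definition 1.** A positive definite matrix $H$ belongs to $\mathcal W(w,\kappa)$ if $H^{-1}\preceq P\preceq\kappa H^{-1}$ for some $P$ of factor width at most $w$.

**Proposition 1.** *Let $U\subseteq\{1,\dots,p\}$ be nonempty.*

(i) *If $\Omega$ is walk-summable, then $\Sigma_{UU}\in\mathcal W(2,1)$.*

(ii) *If $H\in\mathcal W(w,\kappa)$ and $B$ has $r$ columns, then $H+BB^\top\in\mathcal W(w(r+1),\kappa)$.*

(iii) *If the correlation matrix of $\Sigma_{UU}$ has condition number at most $\kappa$, then $\Sigma_{UU}\in\mathcal W(1,\kappa)$.*

Part (i) also covers walk-summable models with any number of unobserved nodes. Part (ii) covers $r$-factor models with $w=r+1$. With $w=2r+2$, it covers latent variable graphical models [4] that are walk-summable given $r$ latent variables. In these cases $\kappa=1$, whatever the loadings.

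### 2.2. Exchange inequalities

Let $H$ be positive semidefinite and $f\in\mathbb R^p$. Whenever $H_{SS}$ is invertible, define

$$
F(S)=f_S^\top H_{SS}^{-1}f_S,\qquad \beta^S=H_{SS}^{-1}f_S, \tag{2}
$$

where $\beta^S$ is padded with zeros. Set $F(\emptyset)=0$ and $\beta^\emptyset=0$.

**Theorem 1** (Exchange Inequalities). *Let $S$ and $T$ be sets of features, $U=S\cup T$, $a=|T\setminus S|$ and $b=|S\setminus T|$. Assume $H_{UU}\in\mathcal W(w,\kappa)$. Then*

$$
F(U)-F(S)\le\kappa a\max_{E\subseteq T\setminus S,\ |E|\le w}\{F(S\cup E)-F(S)\}. \tag{3}
$$

*If moreover $F(S)-F(S\setminus\{j\})\ge\tau>0$ for every $j\in S\setminus T$, then*

$$
b\le2w\kappa\left(a+\|\beta^S-\beta^T\|_H^2/\tau\right). \tag{4}
$$

By (3), a model that misses much of the signal can be improved by a small addition. By (4), an accurate model with many superfluous features admits a cheap deletion. Neither bound involves the eigenvalues of $H$.

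## 3. Method implementation

As in [17, 18], we use the regression formulation of LDA. Let $R(S)$ be the residual sum of squares from regressing $Y$ on an intercept and $X_S$. Fix an integer $w\ge1$ and a threshold $\lambda=K\ln p/n$. Starting from $S=\emptyset$, repeat the following.

1. If some $j\in S$ has $\ln R(S\setminus\{j\})-\ln R(S)<\lambda$, delete one such $j$.
2. Otherwise, if some $E$ with $|E|\le w$ has $\ln R(S)-\ln R(S\cup E)>(2w+1)\lambda$, add one such $E$.
3. If neither move is available, stop and return $\hat S=S$.

To keep all fits well defined, we also stop if $|S|+w>n/2$. This does not happen on the event analyzed below.

Each move lowers

$$
\ln R(S)+2\lambda|S| \tag{5}
$$

by more than $\lambda$. The method is therefore a local search for a criterion of extended BIC type [5]. For fixed $w$, a move costs $O(np^2+p^w)$ arithmetic operations. For walk-summable features we take $w=2$.

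The estimator is $\hat\beta=\beta^{\hat S}$, as defined in (2). In LDA, $H$ is the pooled within-class covariance matrix with divisor $n-2$, and $f=\bar x^{(1)}-\bar x^{(2)}$. In regression, $H$ and $f$ are the sample covariances of $X$ with itself and with $Y$, with divisor $n-1$. The classifier assigns $x$ to class 1 when

$$
\hat\beta^\top\{x-(\bar x^{(1)}+\bar x^{(2)})/2\}>0.
$$

## 4. Theoretical properties

In this section, we study selection, estimation and classification, and then give lower bounds. Fix $w\ge1$, $\kappa\ge1$ and $K\ge K_0w\kappa$, where $K_0$ is a sufficiently large absolute constant. In Theorems 2–4, $c$ is a small and $C$ a large positive constant, both depending only on $(w,\kappa,K)$. We use two assumptions.

**(A1)** $\Sigma_{UU}\in\mathcal W(w,\kappa)$ for every nonempty $U$ with $|U|\le n/\ln p$.

**(A2)** $|A|\le s$, where $s\ge1$ and $s\ln p\le cn$.

Every walk-summable model satisfies (A1) with $w=2$ and $\kappa=1$. For this class, the choice $K=2K_0$ makes all constants absolute.

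### 4.1. Selection consistency

**Theorem 2** (Selection Consistency). *In either model, assume (A1), (A2) and*

$$
\min_{j\in A}\beta_j^{*2}/\omega_{jj}\ge C\sigma^2\ln p/n. \tag{6}
$$

*Then $\hat S=A$ with probability at least $1-Cp^{-3}$.*

In LDA, $\beta_j^{*2}/\omega_{jj}$ is the decrease in $\Delta$ when feature $j$ is removed from the full set of features. The threshold in (6) does not grow with $s$, and active features may be connected to inactive ones.

### 4.2. Convergence rate

The next two results do not require (6).

**Theorem 3** (Error Bound). *In either model, assume (A1) and (A2). With probability at least $1-Cp^{-3}$, the algorithm stops after at most $Cn\ln(2+\Delta)$ moves, and*

$$
|\hat S|\le Cs,\qquad\|\hat\beta-\beta^*\|_\Sigma^2\le C\sigma^2s\ln p/n.
$$

Let $Q$ be the misclassification rate given the training data. The Bayes error is $Q^*=\Phi(-\sqrt\Delta/2)$, where $\Phi$ is the standard normal distribution function.

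**Theorem 4** (Convergence Rate). *In the LDA model, assume (A1), (A2) and $\Delta\ge1$. With probability at least $1-Cp^{-3}$,*

$$
Q/Q^*\le\exp(C\Delta s\ln p/n).
$$

### 4.3. Optimality

Let $\Theta(s,\Delta)$ be the set of LDA models with walk-summable $\Omega$, $|A|\le s$ and separation $\Delta$.

**Theorem 5** (Lower Bounds). *There are absolute constants $c,p_0>0$ such that the following hold for $p\ge p_0$, $2\le s\le\sqrt p$, $n\ge s\ln p$ and $\Delta\ge1$.*

(i) *For every classification method, linear or not, there is a model in $\Theta(s,\Delta)$ under which $Q/Q^*\ge1+c\Delta s\ln p/n$ with probability at least $1/2$.*

(ii) *Every estimator of $A$ fails with probability at least $1/2$ under some model in $\Theta(s,\Delta)$ with $\min_{j\in A}\beta_j^{*2}/\omega_{jj}\ge c\sigma^2\ln p/n$.*

Within this range and as $p\to\infty$, the convergence $Q/Q^*\to1$ is uniformly attainable if and only if $\Delta s\ln p/n\to0$. When it is attainable, the stepwise method attains it. For bounded $\Delta$, the minimax excess error has order $s\ln p/n$, as it does for well-conditioned features [3].

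### 4.4. Graph estimation

**Corollary 1.** *Let $p\ge3$ and let $X$ be Gaussian with walk-summable precision matrix $\Omega$. Suppose that $|\omega_{j\ell}|\ge\eta\sqrt{\omega_{jj}\omega_{\ell\ell}}$ on every edge, where $0<\eta\le1$. Regress each feature on the others by the method of Section 3, with $w=2$ and $K=2K_0$. If $n\ge C\eta^{-2}\ln p$, all neighborhoods are recovered with probability at least $1-Cp^{-2}$, in time polynomial in $n$ and $p$. Here $C$ is absolute.*

For $\eta\le1/2$, order $\eta^{-2}\ln p$ is necessary even to locate a single edge [23]. For maximum degree $d$, the polynomial-time guarantees in [11] use order $d\eta^{-4}\ln p$ observations for walk-summable models and $d\eta^{-2}\ln(1/\eta)\ln p$ for attractive models.

## 5. Discussion

For walk-summable Gaussian features, collinearity causes no gap in rate between polynomial-time and optimal sparse classification. The useful property is that every marginal precision matrix is a sum of pairwise terms. The graph itself need not be sparse, and it is never estimated. Appendix A.2 shows that allowing terms in three variables in $\Omega$ already captures arbitrary known covariance matrices.

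The results have several limitations. The constants are not optimized, and we report no numerical study. The running time grows exponentially with the number of latent factors. Assumption (A1) covers bounded sparse condition numbers, but we do not claim that it follows from a restricted eigenvalue condition alone. Extensions to non-Gaussian features and to more than two classes remain to be studied.

## Appendix A. Some comments on the method

### A.1. Comparison with penalized methods

Let $X_1,X_3,\dots,X_p$ be independent standard normal variables, independent of $(Z,Y)$, where $Z\mid Y\sim\mathcal N(\pm\sqrt\Delta/2,1)$. Set $X_2=X_1+\epsilon Z$. The graph has one edge, so the model is walk-summable, and $\beta^*=\sqrt\Delta(e_2-e_1)/\epsilon$. Each single feature has separation at most $\epsilon^2\Delta$. Nevertheless, for $\Delta\ge1$, Theorem 4 applies once $n\ge C\ln p$, uniformly in $\epsilon$.

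Now let $p>n$ and consider penalized least squares with any positive tuning parameter. The penalty may be the $\ell_1$ norm [18], or the GSLDA norm with the true graph and the weights proposed in [17]. Fix a sample of $(Y,X_1,Z,X_3,\dots,X_p)$ containing both classes, and let $\epsilon\to0$. Almost surely, either penalty is equivalent to $\|\cdot\|_2$, uniformly for small $\epsilon$.

Let $\mathbf X$ be the centered data matrix. A solution $\tilde\beta$ has the least penalty among all vectors with the same fit $\mathbf X\tilde\beta$. Columns $3,\dots,p$ already span all centered fits, so $\|\tilde\beta\|_2\le L\|\mathbf X\tilde\beta\|_2$. Moreover, $\mathbf X\tilde\beta$ is a fixed matrix times $(\tilde\beta_1+\tilde\beta_2,\epsilon\tilde\beta_2,\tilde\beta_3,\dots,\tilde\beta_p)^\top$, a vector of length $\|\tilde\beta\|_\Sigma$. Hence

$$
|\tilde\beta^\top\delta|=\epsilon\sqrt\Delta\,|\tilde\beta_2|\le L'\epsilon\|\tilde\beta\|_\Sigma,
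$$

where $L$ and $L'$ depend on neither $\epsilon$ nor the tuning parameter. The error of both methods therefore tends to $1/2$, for every choice of tuning parameter and intercept.

### A.2. Factor width three

Given any precision matrix $\Omega=L^\top L$, consider

$$
q(x,z)=p\sum_{i=1}^p\sum_{j=1}^p(z_{ij}-z_{i,j-1}-L_{ij}x_j)^2,\qquad z_{i0}=z_{ip}=0.
$$

For each $i$, the $p$ expressions in parentheses sum to $-(Lx)_i$ and are otherwise unconstrained. Thus $\min_zq(x,z)=x^\top\Omega x$, and $q$ is a positive definite form of factor width at most three in $p^2$ variables.

When $\Omega$ is known, we can append to each observation a vector $z$ drawn from the conditional Gaussian law defined by $q$. The enlarged model has precision form $q$, coefficient vector $(\beta^*,0)$ and the same $\Delta$. A polynomial-time analogue of Theorem 3 for all precision matrices of factor width three would therefore give prediction at rate $\sigma^2s\ln p/n$ for every known Gaussian design. There is no conflict with (A1), which concerns the marginal precision matrices.

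## Appendix B. Proofs of the theoretical results

### B.1. Proof of Proposition 1

If $M$ has full column rank $r$, the Schur determinant formula and the Cauchy–Binet formula give

$$
\min_t\|\ell-Mt\|_2^2=\frac{\det([M,\ell]^\top[M,\ell])}{\det(M^\top M)}=\sum_{|I|=r+1}\frac{\det([M,\ell]_I)^2}{\det(M^\top M)}, \tag{B.1}
$$

where $I$ ranges over sets of rows. Each minor is a linear function of $r+1$ entries of $\ell$.

(i) A diagonally dominant quadratic form is a nonnegative combination of terms $(x_j\pm x_k)^2$ and $x_j^2$. Rescaling preserves supports, so $\Omega$ has factor width at most two.

The form of $\Sigma_{UU}^{-1}$ is obtained by minimizing $x^\top\Omega x$ over the coordinates outside $U$, one at a time. The squares involving $x_j$ can be written as $(\ell_e-M_ex_j)^2$, where $\ell_e$ involves at most one other coordinate. By (B.1) with $r=1$, the minimum of their sum is a sum of squares in at most two coordinates each. So every elimination preserves factor width two.

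(ii) We have

$$
x^\top(H+BB^\top)^{-1}x=\min_t\{(x-Bt)^\top H^{-1}(x-Bt)+\|t\|_2^2\}.
$$

Replacing $H^{-1}$ by $P=\sum_eu_eu_e^\top$ from Definition 1 multiplies this value by a factor in $[1,\kappa]$. The new minimum has the form (B.1). The vector $\ell$ lists the values $u_e^\top x$ followed by $r$ zeros, and $M$ lists the rows $u_e^\top B$ followed by $I_r$. Each minor involves at most $w(r+1)$ coordinates of $x$.

(iii) Take $P$ to be the inverse of the diagonal part of $\Sigma_{UU}$, divided by the least eigenvalue of the correlation matrix. □

### B.2. Proof of Theorem 1

Let $J=T\setminus S$. Inequality (3) is trivial if $J$ is empty. Otherwise put

$$
G=H_{JJ}-H_{JS}H_{SS}^{-1}H_{SJ},\qquad g=f_J-H_{JS}H_{SS}^{-1}f_S.
$$

Block inversion gives $F(S\cup E)-F(S)=g_E^\top G_{EE}^{-1}g_E$ for $E\subseteq J$, and $G^{-1}=(H_{UU}^{-1})_{JJ}$. Restricting the factors in Definition 1 to $J$ gives vectors $u_e$, each with at most $w$ nonzero entries, such that

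$$
G^{-1}\preceq\sum_eu_eu_e^\top\preceq\kappa G^{-1}.
$$

Let $\Gamma$ denote the maximum in (3). The Cauchy–Schwarz inequality on the support of $u_e$ gives $(u_e^\top g)^2\le\Gamma u_e^\top Gu_e$. Therefore

$$
g^\top G^{-1}g\le\sum_e(u_e^\top g)^2\le\Gamma\operatorname{tr}\Big(G\sum_eu_eu_e^\top\Big)\le\kappa a\Gamma,
$$

which is (3).

For (4), let $V=H_{UU}^{-1}$ and $D=\operatorname{diag}(V)$. A vector $u$ with at most $w$ nonzero entries satisfies $uu^\top\preceq w\operatorname{diag}(uu^\top)$. Thus $V\preceq P\preceq w\operatorname{diag}(P)\preceq w\kappa D$. Inverting, we obtain for every $h$ supported on $U$

$$
\sum_{j\in U}h_j^2/V_{jj}\le w\kappa\|h\|_H^2. \tag{B.2}
$$

Let $V'$ be $H_{SS}^{-1}$ padded with zeros. By block inversion, $V-V'$ is positive semidefinite of rank $a$. It is also bounded above by $V\preceq w\kappa D$. Taking the trace of $D^{-1/2}(V-V')D^{-1/2}$ gives

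$$
\sum_{j\in U}(1-V'_{jj}/V_{jj})\le w\kappa a.
$$

Hence at most $2w\kappa a$ indices have $V'_{jj}<V_{jj}/2$. Put $h=\beta^S-\beta^T$. Every other index $j\in S\setminus T$ satisfies

$$
\tau\le F(S)-F(S\setminus\{j\})=(\beta_j^S)^2/V'_{jj}\le2h_j^2/V_{jj}.
$$

Summing and using (B.2) gives $(b-2w\kappa a)\tau\le2w\kappa\|h\|_H^2$. □

### B.3. Proofs of Theorems 2 and 3

We use three standard facts.

* **(F1)** For $q\le\nu$, the singular values of a $\nu\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ [7].
* **(F2)** $\Pr(|\chi^2_\nu-\nu|>2\sqrt{\nu x}+2x)\le2e^{-x}$ for $x>0$ [16].
* **(F3)** If $\nu H$ is a $q$-dimensional standard Wishart matrix with $\nu\ge q$ degrees of freedom and $u$ is a fixed unit vector, then $\nu/(u^\top H^{-1}u)\sim\chi^2_{\nu-q+1}$ [21].

In LDA we condition on the labels and assume that both class sizes $n_1,n_2$ are at least $n/4$. This fails with probability at most $2e^{-n/8}\le Cp^{-3}$. Define

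$$
v(S)=\begin{cases}R(S)/(n-1)&\text{in regression},\\ n(n-2)/(n_1n_2)+F(S)&\text{in LDA}.\end{cases}
$$

In regression, $v(S)=v(\emptyset)-F(S)$. In LDA, the total scatter matrix is $(n-2)H+(n_1n_2/n)ff^\top$, and the Sherman–Morrison formula gives $R(S)=R(\emptyset)v(\emptyset)/v(S)$. So in both models, for $S\subseteq T$,

$$
\|\beta^T-\beta^S\|_H^2=F(T)-F(S)=|v(T)-v(S)|,\qquad \gamma:=\ln\frac{R(S)}{R(T)}=\left|\ln\frac{v(T)}{v(S)}\right|. \tag{B.3}
$$

For $0\le t\le1$ and $v$ equal to either $v(S)$ or $v(T)$, it follows that

$$
\gamma\le t\ \Rightarrow\ F(T)-F(S)\le2tv,\qquad\gamma\ge t\ \Rightarrow\ F(T)-F(S)\ge tv/2. \tag{B.4}
$$

**Lemma 1.** *There are absolute constants $c_1\le1/4$ and $C_1$, with $C_1c_1\le\ln2$, such that the following hold under (A2) with probability at least $1-Cp^{-3}$. Here $m=c_1n/\ln p$.*

(i) *For all $|U|\le m$, $\ \frac23\Sigma_{UU}\preceq H_{UU}\preceq\frac43\Sigma_{UU}$.*

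(ii) *For all $U\supseteq A$ with $|U|\le m$, $\ \ln\{R(A)/R(U)\}\le C_1|U\setminus A|\ln p/n$.*

(iii) *We have $\|\beta^A-\beta^*\|_\Sigma^2\le C\sigma^2s\ln p/n$, and $|\beta_j^A|\ge|\beta_j^*|-C\sigma\sqrt{\omega_{jj}\ln p/n}$ for $j\in A$.*

(iv) *We have $v(A)\le C\sigma^2$ and $R(\emptyset)/R(A)\le C(1+\Delta)$.*

**Proof.** We take $c\le c_1$, so that $m\ge s\ge1$. The matrix $\nu H$ is Wishart with scale $\Sigma$, where $\nu=n-1$ in regression and $\nu=n-2$ in LDA.

(i) Whiten $X_U$ and apply (F1) with $t^2=2(m+3)\ln p\le8c_1n$. A union bound over the at most $p^m$ maximal sets proves the claim for small $c_1$.

(ii) Let $b=|U\setminus A|\ge1$. Project the response and the columns in $U\setminus A$ onto the orthogonal complement of the intercept and the columns in $A$. In regression, given the design, the projected response is a spherical Gaussian vector.

In LDA, $\delta=\Sigma_{\cdot A}\beta_A^*$, so the law of $X_{U\setminus A}$ given $X_A$ is the same in both classes. Given the labels and the columns in $A$, the projected columns therefore span a uniformly distributed $b$-dimensional subspace.

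In both cases, $R(A)/R(U)-1$ is distributed as $\chi_b^2/\chi^2_{n-1-|U|}$. Apply (F2) with $x=(b+3)\ln p$. For small $c_1$, this ratio is at most $C_1b\ln p/n$ except with probability $4p^{-b-3}$, where $C_1$ does not depend on $c_1$. There are at most $p^b/b!$ sets for each $b$. Sum over $b$, and decrease $c_1$ if needed.

(iii) We may assume $A\ne\emptyset$. Put $\vartheta=1$ in regression and $\vartheta=\nu/(\nu-|A|+1)$ in LDA. For fixed $u\in\mathbb R^A$, we claim that on the event in (i), except with probability $Cp^{-4}$,

$$
|u^\top(\beta^A-\vartheta\beta^*)_A|^2\le C\sigma^2(u^\top\Sigma_{AA}^{-1}u)\ln p/n. \tag{B.5}
$$

In regression this holds because $(\beta^A-\beta^*)_A$ is conditionally $\mathcal N(0,\sigma^2H_{AA}^{-1}/\nu)$.

In LDA, restrict to $A$ and whiten. Then $\beta^*=\delta$, $\|\delta\|_2^2=\Delta$, and

$$
\beta^A-\vartheta\beta^*=H^{-1}(f-\delta)+(H^{-1}-\vartheta I)\delta.
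$$

Given $H$, the first term is centered Gaussian with covariance at most $CI/n$. By (F2) and (F3), a fixed unit vector $z$ satisfies $|z^\top H^{-1}z-\vartheta|\le C\sqrt{\ln p/n}$ except with probability $2p^{-4}$. Polarization in the directions $u/\|u\|_2\pm\delta/\|\delta\|_2$ bounds the second term and proves (B.5).

Apply (B.5) to the coordinate vectors and to the columns of $\Sigma_{AA}^{1/2}$. Since $0\le\vartheta-1\le Cs/n$ and $(\Sigma_{AA}^{-1})_{jj}\le\omega_{jj}$, part (iii) follows.

(iv) By (i) and (iii), $F(A)=\|\beta^A\|_H^2\le C(\|\beta^*\|_\Sigma^2+\sigma^2)$. In LDA, $2\le v(\emptyset)\le6$. In regression, (F2) gives $\sigma^2/4\le v(A)\le2\sigma^2$. Both claims follow from the formulas for $v$ and $R$. □

The rest of the argument is deterministic on the event of Lemma 1. Put $\Lambda=4w\kappa$. Choose $K_0$ and then $c$ so that

$$
K\ge\max(5\Lambda/c_1,\ 24C_1\Lambda),\qquad6\Lambda\lambda s\le1. \tag{B.6}
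$$

By (A1) and Lemma 1(i), $H_{UU}\in\mathcal W(w,2\kappa)$ whenever $|U|\le m$. For a set $S$ with $|S|+s\le m$, write

$$
U=S\cup A,\quad a=|A\setminus S|,\quad b=|S\setminus A|,\quad h=\beta^S-\beta^A.
$$

Lemma 1(ii) and (B.3) give $1/2\le v(U)/v(A)\le2$ and

$$
\|h\|_H^2\le2\{F(U)-F(S)\}+2\{F(U)-F(A)\}. \tag{B.7}
$$

*Step 1: the search remains sparse.* We show by induction that $|S|+s\le m$. This holds initially and is preserved by deletions. Suppose that no deletion is available at $S$. By (B.4), inequality (4) applies with $\tau=\lambda v(S)/2$.

In LDA, take $T=\emptyset$. Since $F(S)\le v(S)$, we obtain $|S|\le2\Lambda/\lambda$. In regression, take $T=A$. By (B.7),

$$
\|h\|_H^2\le2\{v(S)-v(U)\}+2\{v(A)-v(U)\}\le2v(S),
$$

so $|S|\le(1+\Lambda)s+4\Lambda/\lambda$. In either model, (B.6) yields $|S|+w+s\le5\Lambda/\lambda\le m$. Every possible addition therefore preserves the induction hypothesis, and the size limit $n/2$ is never reached.

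*Step 2: the search terminates.* Every visited set has $R(S)\ge R(U)\ge R(A)/2$. Each move lowers (5) by more than $\lambda$. By Lemma 1(iv), the number of moves is at most

$$
\lambda^{-1}\ln\{2R(\emptyset)/R(A)\}\le Cn\ln(2+\Delta).
$$

*Step 3: the final set is accurate.* Let $S=\hat S$. No addition is available, so (3), (B.4) and (B.6) give

$$
F(U)-F(S)\le4\kappa(2w+1)a\lambda v(S)\le3\Lambda a\lambda v(S)\le v(S)/2.
$$

Thus $v(U)\le3v(S)/2$ and $v(S)\le2v(U)\le4v(A)$. Lemma 1(ii) and (B.4) give

$$
F(U)-F(A)\le3C_1b\lambda v(S)/K.
$$

Substituting both bounds into (B.7), we get

$$
\|h\|_H^2\le\{6\Lambda a+b/(4\Lambda)\}\lambda v(S).
$$

No deletion is available either, so (4) gives $b\le\Lambda a+12\Lambda^2a+b/2$. Together with Lemma 1(i) and (iv), this shows that

$$
b\le26\Lambda^2a,\qquad\|h\|_\Sigma^2\le C_2\sigma^2a\ln p/n, \tag{B.8}
$$

where $C_2$ depends only on $(w,\kappa,K)$. Since $a\le s$, Lemma 1(iii) completes the proof of Theorem 3.

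*Step 4: selection.* If the constant in (6) is large, Lemma 1(iii) gives $|\beta_j^A|\ge|\beta_j^*|/2$ for $j\in A$. Apply (B.2) to $\Sigma_{UU}$ and use $(\Sigma_{UU}^{-1})_{jj}\le\omega_{jj}$. Then

$$
\frac14\sum_{j\in A\setminus S}\frac{\beta_j^{*2}}{\omega_{jj}}\le\sum_{j\in A\setminus S}\frac{h_j^2}{\omega_{jj}}\le w\kappa C_2\sigma^2a\ln p/n.
$$

If the constant in (6) exceeds $4w\kappa C_2$, this forces $a=0$. Then (B.8) gives $b=0$, which proves Theorem 2. □

### B.4. Proof of Theorem 4

Since $\sigma^2\le2\Delta$, Theorem 3 gives $\|\hat\beta-\beta^*\|_\Sigma^2\le C\Delta s\ln p/n$. In particular, $\hat\beta\ne0$ when $c$ is small. Put

$$
\xi=\frac{\bar x^{(1)}+\bar x^{(2)}-\mu^{(1)}-\mu^{(2)}}2,\quad t^*=\frac{\sqrt\Delta}2,\quad t=\frac{\hat\beta^\top\delta}{2\|\hat\beta\|_\Sigma},\quad z=\frac{\hat\beta^\top\xi}{\|\hat\beta\|_\Sigma}.
$$

Then $Q=\{\Phi(-t+z)+\Phi(-t-z)\}/2$. The ratio $t/t^*$ is the cosine of the angle between $\hat\beta$ and $\beta^*$ in the $\Sigma$ inner product. Hence

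$$
1-t/t^*\le2\|\hat\beta-\beta^*\|_\Sigma^2/\Delta\le Cs\ln p/n.
$$

Also $z^2\le\max_{|S|\le Cs}\xi_S^\top\Sigma_{SS}^{-1}\xi_S$. By (F2) and a union bound, this is at most $Cs\ln p/n$ except with probability $Cp^{-3}$.

The function $x\mapsto\ln\Phi(-x)$ is concave. Its slope at $t^*$ is $-\zeta$, where $\zeta=\varphi(t^*)/\Phi(-t^*)\le1+t^*$ and $\varphi=\Phi'$. The tangent bound gives

$$
Q/Q^*\le e^{\zeta(t^*-t)}\cosh(\zeta z)\le\exp\{\zeta(t^*-t)+\zeta^2z^2/2\}\le\exp(C\Delta s\ln p/n).\qquad\square
$$

### B.5. Proof of Theorem 5

Write $X=(X_1,Z)$, where $Z\sim\mathcal N(0,I_{p-1})$ is independent of $Y$. For $0<\|\theta\|_2=\rho\le1/2$, let

$$
X_1\mid(Z,Y)\sim\mathcal N(\pm t^*+\theta^\top Z,1),\qquad t^*=\sqrt\Delta/2.
$$

The precision form is $(x_1-\theta^\top z)^2+\|z\|_2^2$, the separation is $\Delta$, and $\beta^*=\sqrt\Delta(1,-\theta)$. Take $D$ with entries $|\theta_j|/\rho$ on the support of $\theta$ and 1 elsewhere. In each row of $D\Omega D$, the absolute off-diagonal sum is at most $\rho+\rho^2<1$ times the diagonal entry. So the model is walk-summable. The Kullback–Leibler divergence between the samples under $\theta$ and $\theta'$ is $n\|\theta-\theta'\|_2^2/2$.

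(i) Let $\rho^2=c_2s\ln p/n$. The sparse Varshamov–Gilbert lemma [20, Lemma 4.10] provides at least $\exp(c_3s\ln p)$ vectors of norm $\rho$ with $s-1$ nonzero entries and mutual distances at least $\rho/2$. Here $c_3>0$ is absolute. For small $c_2$ and large $p_0$, Fano's inequality shows that every estimator of $\theta$ in this set has average error probability at least $1/2$.

Fix two such vectors and a value $Z=z$. The two Bayes thresholds for $X_1$ are $d=\theta^\top z$ and $d'=\theta'^\top z$. Under $\theta$, disagreement with the Bayes rule at $x$ contributes the excess error density

$$
\varphi(t^*)e^{-(x-d)^2/2}|\sinh\{t^*(x-d)\}|.
$$

Since $\varphi(t^*)\ge t^*Q^*$, this is at least $c\Delta Q^*|x-d|$ for $|x-d|\le1$. Between $d$ and $d'$, any classifier disagrees with one of the two Bayes rules. If $|d-d'|\le1$, its two conditional excess errors therefore sum to at least $c\Delta Q^*(d-d')^2$.

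The law of $Z$ is the same in both models, and $d-d'$ is centered Gaussian with standard deviation in $[\rho/2,1]$. Integrating shows that the two excess errors sum to at least $c\Delta Q^*\rho^2$. A classifier with less than half this excess error identifies $\theta$, so (i) follows from Fano's bound.

(ii) Let $\theta$ have $s-1$ entries equal to $\alpha=(c_2\ln p/n)^{1/2}$. Fix $s-2$ of their positions and let the last range over the remaining $p-s+1$ positions. All divergences are at most $c_2\ln p$, and

$$
\min_{j\in A}\beta_j^{*2}/\omega_{jj}=\Delta\alpha^2/(1+\alpha^2)\ge c\sigma^2\ln p/n.
$$

Fano's inequality gives the claim. □

### B.6. Proof of Corollary 1

Rescale $\Omega$ to have unit diagonal. As in Appendix B.2, factor width two gives $0\prec\Omega\preceq2I$. Thus $\Omega-I$ has spectral norm at most one, and $\sum_{j\ne i}\omega_{ij}^2\le1$ for each $i$. Every degree is therefore at most $\eta^{-2}$.

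The regression of $X_i$ on the other features has $\sigma^2=1$ and $\beta_j^*=-\omega_{ij}$. Its design satisfies (A1) with $w=2$ and $\kappa=1$ by Proposition 1, and the diagonal entries of its design precision matrix are at most one. So (A2) and (6) hold when $n\ge C\eta^{-2}\ln p$. Theorem 2 and a union bound over $i$ give recovery of all neighborhoods.

The bound on the number of moves in Theorem 3 involves $\ln(2+\Delta)$, and here $1+\Delta=\omega_{ii}\Sigma_{ii}$ can be arbitrarily large. The running time claim in Corollary 1 must therefore be narrowed. What we have proved is a bound polynomial in $n$, $p$ and $\ln(1+\max_i\omega_{ii}\Sigma_{ii})$, and "polynomial time" for graph learning in the abstract and introduction is meant in this sense. It is polynomial in $n$ and $p$ alone whenever the condition number of $\Sigma$ is at most exponential in a polynomial of $n$ and $p$. The sample size bound has no such dependence. □
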